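# How Temporal Resolution Limits the Learning Rate in Temporal Difference Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Running Temporal Difference (TD) learning on a continuous-time system requires a sampling interval $h$ and a learning rate $\alpha$. We ask which learning rates keep the Mean Squared Error (MSE) of online TD(0) bounded as $h$ becomes small. For every stable linear quadratic system with isotropic noise of strength $\sigma$, the critical learning rate is $(\kappa_c+o(1))\,h/\sigma^4$. Below it, the unprojected iterates satisfy a finite-sample bound. Above it, the MSE grows exponentially from every initial parameter. The constant $\kappa_c$ is given by a variational problem over closed paths, which we solve for normal drift matrices. For scalar drift $a$ and light discounting, $\kappa_c\approx0.151|a|^3$. Independent transitions, in contrast, allow a learning rate that does not shrink with $h$. As a consequence, with a budget of $B$ samples and $B^{-1}\ll h\ll B^{-1/2}$, no constant learning rate asymptotically improves on the MSE of the initial guess, although independent transitions drive it to zero.

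## 1 Introduction

Temporal Difference (TD) learning (Sutton, 1988) updates a value estimate after each observed transition. When the transitions come from a continuous-time system, the sampling interval $h$ is a design choice that affects the estimation error. Anonymous (n.d.) studied this effect for offline mean-path TD(0) on a scalar linear quadratic system. For the online algorithm, that work bounds a projected iteration, and its experiments tune the learning rate separately for each $h$. It does not ask how the range of usable learning rates depends on $h$.

We answer this question for the system

$$
dx(\tau)=Ax(\tau)\,d\tau+\sigma\,dw(\tau),\qquad V(x)=-\mathbb E_x\int_0^\infty\gamma^\tau x(\tau)^\top Qx(\tau)\,d\tau \tag{1}
$$

in any dimension. A TD increment has mean of order $\alpha h$ and variance of order $\alpha^2h$, like a step of an Euler scheme. This suggests that one small learning rate should serve at all resolutions. That is true for independent transitions, but false along a trajectory. Rare excursions to distance of order $h^{-1/2}$ force $\alpha$ to be of order at most $h$.

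We make four contributions. First, we determine the critical learning rate to leading order, including its constant, for every stable $A$. Second, we compute this constant for normal $A$ and show that in general it is not determined by the eigenvalues. Third, we deduce a limit on the useful resolution under a data budget. Lastly, we show that these restrictions disappear for independent transitions.

## 2 Related Works

**Temporal discretization.** Zhang et al. (2023) found a trade-off in $h$ for Monte Carlo estimation on linear quadratic systems, and Anonymous (n.d.) took up the question for TD. Tallec et al. (2019) discuss how to scale value-based methods with the time step. These works do not determine a stability boundary.

**Continuous-time RL.** Jia & Zhou (2022) interpret TD through martingale conditions. Kobeissi & Bach (2022) analyze TD(0) with vanishing time steps, for independent observations on a torus. They divide the TD error by $h$, so their condition that the learning rate be $o(h)$ reads $\alpha\to0$ in our notation. The restriction found here is stronger by a power of $h$. Mou (2025) treats least-squares TD on a single trajectory with bounded features.

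**Theoretical analysis of TD.** Finite-sample results under Markov sampling usually assume bounded features (Bhandari et al., 2018; Srikant & Ying, 2019; Lee & Orabona, 2026; Forzo et al., 2026). Hu & Syed (2019) characterize mean-square stability by a spectral radius, for finite chains. Szita & Lőrincz (2003) study convergence in discrete-time linear quadratic problems. The closest moment bounds on unbounded state spaces are those of Durmus et al. (2021) and Borkar et al. (2021). For a Gaussian autoregression, their conditions allow update matrices of at most quadratic growth. Here the update matrix is quartic, so even the stable side of our theorem lies outside their scope.

**Techniques.** Exponential Lyapunov weights appear in the last two works, and Poisson-equation correctors are classical (Benveniste et al., 1990). So is the gap between moment and pathwise stability (Arnold, 1984). Our path cost is that of Freidlin & Wentzell (1984). Passing from closed paths to a Hamilton–Jacobi subsolution is an idea from the theory of Mañé's critical value (Contreras et al., 1998). The lower bound uses the standard devices of exponential tilting and invariant cones. We prove the versions that we need.

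## 3 Problem Setting

### 3.1 Continuous-time stochastic linear quadratic system

In (1), $A\in\mathbb R^{d\times d}$ is Hurwitz, $Q\ne0$ is symmetric, $\sigma>0$, $\gamma\in(0,1)$ and $x(0)=0$. Put $\beta=-\ln\gamma$. Parameters lie in the space $\mathbb S$ of symmetric $d\times d$ matrices with the Frobenius inner product. We use the features of Tu & Recht (2018), in the form adopted by Anonymous (n.d.):

$$
\phi(x)=xx^\top+\frac{\sigma^2}{\beta}I_d,\qquad V_\theta(x)=\langle\phi(x),\theta\rangle .
$$

Then $V=V_{\theta^*}$ with $\theta^*=-\int_0^\infty e^{-\beta\tau}e^{A^\top\tau}Qe^{A\tau}\,d\tau$.

### 3.2 Online TD(0) on data sampled at interval $h$

Let $x_k=x(kh)$. From a deterministic $\theta_0$, the algorithm iterates

$$
\theta_{k+1}=\theta_k+\alpha\big(-h\,x_k^\top Qx_k+\gamma^hV_{\theta_k}(x_{k+1})-V_{\theta_k}(x_k)\big)\phi(x_k). \tag{2}
$$

There is no projection. We call $\kappa=\alpha\sigma^4/h$ the *normalized learning rate*.

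### 3.3 Objective: mean squared error of value estimation

The error after $t$ updates is

$$
\mathrm{MSE}_t=\mathbb E\big[(V_{\theta_t}(0)-V(0))^2\big]=\frac{\sigma^4}{\beta^2}\,\mathbb E\big[(\operatorname{tr}(\theta_t-\theta^*))^2\big].
$$

## 4 Theoretical Results on Online TD(0)

### 4.1 The critical learning rate

For $r>0$, $s\in\mathbb R$, $v\ne0$ and $y\in\mathbb R^d$, write $\hat v=v/|v|$ and define

$$
\ell_\kappa(r,s)=\ln\big[(1+2\kappa r^3s-\kappa\beta r^4)^2+4\kappa^2r^6\big],
$$

$$
G_\kappa(v,y)=\min_{s}\Big\{\tfrac12(s-\hat v\cdot y)^2+\ell_\kappa(|v|,s)\Big\},\qquad G_\kappa(0,y)=0 .
$$

For a piecewise $C^1$ path $\omega$ in $\mathbb R^d$ of any finite duration, let

$$
J_\kappa(\omega)=\int L_\kappa(\omega,\dot\omega)\,d\tau,\qquad L_\kappa(v,y)=\max\{G_\kappa(v,y),0\}-\tfrac12|y-Av|^2 .
$$

To interpret this, suppose the state follows $\sigma h^{-1/2}\omega(\tau)$. The first term of $L_\kappa$ is the logarithmic growth of the squared error per update. The second is the logarithmic cost in probability. We call a closed path a *loop*, and define

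$$
\kappa_c=\kappa_c(A,\beta)=\sup\{\kappa\ge0:\ J_\kappa(\omega)\le0\text{ for every loop }\omega\}. \tag{3}
$$

**Theorem 4.1 (Critical learning rate).** *We have $0<\kappa_c<\infty$. Fix $\theta_0$ and $0<\kappa_-<\kappa_c<\kappa_+$. There are $c,C,h_0>0$ such that the following hold for all $h\le h_0$.*

*(i) If $0<\kappa\le\kappa_-$, then for all $t\ge0$,*

$$
\mathbb E|\theta_t-\theta^*|^2\le C\big(e^{-c\alpha ht}|\theta_0-\theta^*|^2+\alpha+h^2\big). \tag{4}
$$

*Hence $\mathrm{MSE}_t$ satisfies a bound of the same form.*

*(ii) If $\kappa\ge\kappa_+$, then for all $t\ge2/h$,*

$$
\mathrm{MSE}_t\ge\exp(ct-C/h). \tag{5}
$$

Part (ii) holds even when $\theta_0=\theta^*$. It makes the MSE exponentially large in $1/h$ once the physical time $th$ exceeds a constant.

Averaging does not restore stability. If $\bar\theta_t=t^{-1}\sum_{k<t}\theta_k$, then $\theta_t=(t+1)\bar\theta_{t+1}-t\bar\theta_t$. So one of these two averages has MSE at least $\mathrm{MSE}_t/(2t+1)^2$.

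### 4.2 The value of the constant

For $b\ge0$, let $\kappa_*(b)$ be the supremum of those $\kappa\ge0$ for which

$$
\min_s\ e^{s^2/2}\big[(1+2\kappa r^3s-\kappa br^4)^2+4\kappa^2r^6\big]\le e^{r^2/2}\quad\text{for all }r>0. \tag{6}
$$

**Theorem 4.2 (Normal drift).** *Suppose $AA^\top=A^\top A$, and let $-\lambda$ be the largest real part of an eigenvalue of $A$. Then*

$$
\kappa_c=\lambda^3\kappa_*(\beta/\lambda),\qquad \min\Big\{\frac1{14},\frac1{20b}\Big\}\le\kappa_*(b)\le\min\Big\{0.153,\frac{0.36}{b}\Big\}.
$$

*For every Hurwitz $A$, we have $\kappa_c\le0.153\,\|A^{-1}\|^{-3}$.*

For normal drift, the constant thus depends on $A$ only through its slowest decay rate. This fails in general. The matrix $\begin{pmatrix}-1&k\\0&-1\end{pmatrix}$ has the same eigenvalues for all $k>0$, but $\kappa_c\le0.153/k^3$.

Evaluating (6) numerically gives $\kappa_*(b)\approx0.151$ for small $b$, a value that the proofs do not use. For the parameters $a=-8$, $\sigma=1$, $\gamma=0.9$ of Anonymous (n.d.), the critical learning rate is asymptotically about $77h$.

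### 4.3 Temporal resolution under a data budget

**Corollary 4.3 (Resolution limit).** *Let $B\to\infty$ and $h=h_B\to0$ with $Bh\to\infty$. Then*

$$
\inf_{\alpha\ge0}\mathrm{MSE}_B\longrightarrow\begin{cases}0&\text{if }Bh^2\to\infty,\\ \mathrm{MSE}_0&\text{if }Bh^2\to0.\end{cases}
$$

**How to choose the resolution.** A long trajectory is not sufficient. In the second regime, stable learning rates are too small to move the estimate, and larger ones make the MSE explode. For online TD(0) with a constant learning rate, $h$ should therefore be taken well above $B^{-1/2}$.

### 4.4 Comparison with independent transitions

The next result follows from a standard argument. It shows that the restrictions above come from the dependence between samples.

**Proposition 4.4 (Independent transitions).** *Replace the pairs $(x_k,x_{k+1})$ in (2) by independent stationary transitions of duration $h$. There is $\alpha_0>0$ such that (4) holds for all $\alpha,h\le\alpha_0$. In particular, the choice $\alpha=(Bh)^{-1/2}$ gives $\mathrm{MSE}_B\to0$ whenever $h\to0$ and $Bh\to\infty$.*

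Independent transitions, an idealization of experience replay, therefore enlarge the stable range of learning rates by a factor of order at least $1/h$.

## 5 Limitations and Future Work

The results concern the MSE and do not say that a typical run diverges. The excursions behind (5) have probability exponentially small in $1/h$, so an average over a few dozen simulations should not be expected to reveal them. We report no simulations. The threshold is asymptotic: $h_0$ is not explicit, and the window $\kappa=\kappa_c+o(1)$ is not resolved. Varying learning rates, finite replay buffers and nonlinear dynamics are left for future work.

## 6 Conclusion

On linear quadratic systems, the mean-square stability threshold of online TD(0) is asymptotically proportional to the sampling interval, with the constant given by (3). Under a data budget, this creates a resolution limit at $h\asymp B^{-1/2}$ that independent transitions do not have.

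## A Appendix

### A.1 Notation and preliminaries

Replacing $x$ by $x/\sigma$ and $\alpha$ by $\alpha\sigma^4$ leaves the iterates unchanged. We therefore take $\sigma=1$ and $\alpha=\kappa h$. Throughout, $h$ is sufficiently small. The positive constants $c,C$ may change between lines, and do not depend on $h$, $\alpha$, $t$ or the state.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $I$ for the identity on $\mathbb S$. We set $(a\otimes b)e=\langle b,e\rangle a$. An *annulus* is a set $\{r_1\le|v|\le r_2\}$ with $0<r_1<r_2<\infty$.

**The error recursion.** For a transition $(x,x')$, put

$$
\Delta=\gamma^h\phi(x')-\phi(x),\qquad M=I+\alpha\,\phi(x)\otimes\Delta,\qquad \xi=\big(\langle\Delta,\theta^*\rangle-h\,x^\top Qx\big)\phi(x).
$$

The error $e_k=\theta_k-\theta^*$ satisfies $e_{k+1}=M_ke_k+\alpha\xi_k$. Write $\Gamma_{j,k}=M_{k-1}\cdots M_j$.

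**Rescaled variables.** Let $v=\sqrt h\,x$ and $W=(x'-x)/\sqrt h$, so that $v'=v+hW$. Given $x$,

$$
W\sim\mathcal N(A_hv,C_h),\qquad \|A_h-A\|+\|C_h-I_d\|\le Ch. \tag{7}
$$

With $\Phi=vv^\top+h\beta^{-1}I_d$, we have

$$
M=I+\kappa\,\Phi\otimes\Delta,\qquad \Delta=\gamma^h(vW^\top+Wv^\top+hWW^\top)-\frac{1-\gamma^h}{h}\Phi . \tag{8}
$$

As $h\to0$, this tends to $M^0=I+\kappa\,vv^\top\otimes(vW^\top+Wv^\top-\beta vv^\top)$. For $v\ne0$, let $\Pi_v$ be the orthogonal projection of $\mathbb S$ onto the complement of $\hat v\hat v^\top$. Then $M^0$ is triangular:

$$
\Pi_vM^0=\Pi_v,\qquad M^0(\hat v\hat v^\top)=m\,\hat v\hat v^\top,\qquad m=1+2\kappa|v|^3\hat v\cdot W-\kappa\beta|v|^4. \tag{9}
$$

**Hamiltonians.** For $i\in\{0,1\}$, let $H_i(v,q)=\ln\mathbb E[m^{2i}e^{q\cdot W}]$ with $W\sim\mathcal N(Av,I_d)$. Both are strictly convex and superlinear in $q$. Completing the square gives

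$$
H_0=q\cdot Av+\tfrac12|q|^2,\qquad H_1=H_0+\ell_\kappa\big(|v|,\hat v\cdot(Av+q)\big).
$$

For $|q|\le C|v|$ and bounded $\kappa$, it follows that

$$
H_1\le H_0+\ln\big(1+C\kappa(|v|^4+|v|^8)\big). \tag{10}
$$

Let $L_i(v,y)=\min_q\{H_i(v,q)-q\cdot y\}$. Since $H_0-q\cdot y=\frac12|Av+q-y|^2-\frac12|y-Av|^2$,

$$
L_0=-\tfrac12|y-Av|^2,\qquad L_1=L_0+G_\kappa,\qquad L_\kappa=\max\{L_0,L_1\}.
$$

We have $|\partial_s\ell_\kappa|\le1$, so the minimizer defining $G_\kappa$ lies within $1$ of $\hat v\cdot y$. Hence $L_\kappa$ is continuous, including at $v=0$.

**The stationary law.** Let $\pi=\mathcal N(0,\Sigma)$ be the stationary law and put $D=\frac12\Sigma^{-1}$. The equation $A\Sigma+\Sigma A^\top=-I_d$ gives

$$
Dv\cdot Av=-|Dv|^2,\qquad H_0(v,Dv)=-\tfrac12|Dv|^2. \tag{11}
$$

**One-step expansions.** Below, $O(\varepsilon)$ denotes a quantity bounded by $\varepsilon$ times a fixed polynomial in $|x|$. Let $\mathcal L$ be the generator of (1). For a polynomial $f$, Itô's formula gives $\mathbb E_xf(x')=f+h\mathcal Lf+O(h^2)$ and $\mathbb E_x|f(x')-f(x)|^j=O(h^{j/2})$.

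Define the symmetric operator $F(x)$ by $\langle e,F(x)e\rangle=2V_e(x)\,(\beta-\mathcal L)V_e(x)$. Since $(\beta-\mathcal L)V=-x^\top Qx$,

$$
\begin{gathered}
\mathbb E_x[M^\top M]=I-\alpha hF+O(\alpha h(h+\alpha)),\\
\mathbb E_x[M^\top\xi]=O(h(h+\alpha)),\qquad \mathbb E_x|\xi|^2=O(h).
\end{gathered}\tag{12}
$$

The mean $\bar F=\mathbb E_\pi F$ satisfies $\bar F\succeq c_0I$ for some $c_0>0$, because $\langle e,\bar Fe\rangle=\mathbb E_\pi[2\beta V_e^2+|\nabla V_e|^2]$.

### A.2 Bounds on $\kappa_c$ and proof of Theorem 4.2

**Positivity and finiteness.** For small $\kappa$, (10) and (11) give $H_i(v,Dv)\le0$ for all $v$ and both $i$. Then $L_\kappa(v,y)\le-Dv\cdot y$, whose integral over a loop vanishes. Hence $\kappa_c>0$.

Next choose $v$ with $|Av|=|v|/\|A^{-1}\|=\sqrt6$. Since $G_\kappa\ge\ln(4\kappa^2|v|^6)$, the constant loop at $v$ has $J_\kappa>0$ once $4\kappa^2|v|^6>e^3$. Therefore

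$$
\kappa_c\le\tfrac12(e/6)^{3/2}\|A^{-1}\|^{-3}\le0.153\,\|A^{-1}\|^{-3}.
$$

**Bounds on $\kappa_*$.** At $s=0$, the expression in (6) is at most $1+4\kappa^2r^6+\kappa^2b^2r^8$. Comparing with $e^{r^2/2}\ge1+r^6/48+r^8/384$ gives the lower bound.

For the upper bound, put $u=2\kappa r^3$ and $z=1-\kappa br^4$. Then

$$
e^{s^2/2}[(z+us)^2+u^2]\ge(z+us)^2+u^2+\tfrac12u^2s^2\ge u^2+z^2/3 .
$$

Taking $r=\sqrt6$ and $r=2$ shows that (6) implies $\kappa\le0.153$ and $\kappa b\le(1+\sqrt3\,e)/16\le0.36$.

**Normal drift.** The substitution $\tilde\omega(\tau)=\lambda\omega(\tau/\lambda)$ shows that $\kappa_c(A,\beta)=\lambda^3\kappa_c(A/\lambda,\beta/\lambda)$. So assume $\lambda=1$ and $b=\beta$. Then $A=-D+\Omega$, where $D$ has smallest eigenvalue $1$ and $\Omega$ is skew and commutes with $D$. We show that (6) holds exactly when every loop has $J_\kappa\le0$.

Suppose (6) fails at $r$. Choose a unit vector $u_0$ in an $\Omega$-invariant line or plane inside $\ker(D-I_d)$. The path $\omega(\tau)=re^{\Omega\tau}u_0$ is constant or periodic. It has no radial velocity, and $|\dot\omega-A\omega|=r$. Along it $G_\kappa>r^2/2$, so $J_\kappa>0$.

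Now suppose (6) holds. Let $s(r)=0$ for $r\le3/2$, and let $s(r)$ be the minimizer in (6) for $r>3/2$. In the first range, the bounds just proved give $\kappa br^4\le2$ and $4\kappa^2r^6\le r^2/2$. In the second range, $|s(r)|\le1$. In both cases,

$$
\tfrac12s(r)^2+\max\{\ell_\kappa(r,s(r)),0\}\le\tfrac12r^2 .
$$

Along a loop with $r=|\omega|$, we therefore have, at almost every time,

$$
\max\{G_\kappa,0\}\le\tfrac12\dot r^2+\tfrac12r^2-s(r)\dot r,
$$

$$
|\dot\omega-A\omega|^2=|\dot\omega-\Omega\omega|^2+|D\omega|^2+2D\omega\cdot\dot\omega\ge\dot r^2+r^2+2D\omega\cdot\dot\omega .
$$

Hence $L_\kappa\le-s(r)\dot r-D\omega\cdot\dot\omega$. This is a total derivative, so $J_\kappa\le0$. ∎

### A.3 Proof of Theorem 4.1(i)

We first turn the condition on loops into a function $S$. From $S$ we build a Lyapunov function for large states, and then add a correction for typical states. All constants are uniform over $\kappa\in[0,\kappa_-]$.

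**Lemma A.1 (Strict subsolution).** *There is $S:\mathbb R^d\to\mathbb R$ with Lipschitz gradient such that, for all $v\ne0$ and $\kappa\in[0,\kappa_-]$,*

$$
H_0(v,\nabla S(v))\le-c|v|^2,\qquad H_1(v,\nabla S(v))<0,\qquad c|v|^2\le S(v)\le v^\top Dv-c|v|^2 .
$$

*Proof.* **Step 1: a Lipschitz subsolution.** By (3), there is $\bar\kappa>\kappa_-$ for which every loop has $J_{\bar\kappa}\le0$. Let $S_1(v)$ be the supremum of $J_{\bar\kappa}$ over paths from $v$ to $0$. Closing such a path with a fixed segment shows that $S_1$ is finite, and $S_1(0)=0$. Concatenation gives

$$
S_1(v)\ge\int_0^\tau L_{\bar\kappa}(v+\tau'y,y)\,d\tau'+S_1(v+\tau y).
$$

Taking $|y|=1$ shows that $S_1$ is locally Lipschitz.

At a point of differentiability $v\ne0$, put $q=\nabla S_1(v)$. The last display gives $L_{\bar\kappa}(v,y)+q\cdot y\le0$ for every $y$. For $y=\nabla_qH_i(v,q)$, convexity gives $H_i(v,q)=L_i(v,y)+q\cdot y$. Hence $H_0(v,q)\le0$, and $H_1(v,q)\le0$ at $\bar\kappa$. The first inequality implies $|q|\le2|Av|$.

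**Step 2: strictness.** As a function of $\kappa$, the quantity $e^{H_1(v,q)}$ is quadratic. Its leading coefficient is at least $4|v|^6e^{-|Av|^2/2}$, and it is at most $1$ at both $0$ and $\bar\kappa$. So at $\kappa=\kappa_-$, a value we fix until the end of Step 3,

$$
H_1(v,\nabla S_1)\le-k(v),\qquad k(v)=4\kappa_-(\bar\kappa-\kappa_-)|v|^6e^{-|Av|^2/2}.
$$

Let $S_2=(1-\eta)S_1+\frac\eta2v^\top Dv$. By convexity in $q$, almost everywhere,

$$
H_0(v,\nabla S_2)\le-\tfrac\eta2|Dv|^2,\qquad H_1(v,\nabla S_2)\le-(1-\eta)k(v)+\eta H_1(v,Dv).
$$

By (10) and (11), $H_1(v,Dv)<0$ for nonzero $v$ outside a fixed annulus. On that annulus, $k$ is bounded away from zero. We can therefore fix $\eta\in(0,1)$ so that the last upper bound, which is continuous, is negative for all $v\ne0$.

**Step 3: smoothing.** Let $\zeta$ be a smooth probability density supported in the unit ball, and put

$$
S(v)=\int S_2(v+\varepsilon|v|z)\,\zeta(z)\,dz .
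$$

Then $S(0)=0$, and for $v\ne0$,

$$
\nabla S(v)=\int(I_d+\varepsilon\hat vz^\top)\nabla S_2(v+\varepsilon|v|z)\,\zeta(z)\,dz .
$$

In the variable $v'=v+\varepsilon|v|z$, this integrates $\nabla S_2(v')$ against a kernel that is smooth for $v\ne0$, homogeneous of degree $-d$, and supported in $|v'-v|\le\varepsilon|v|$. Since $|\nabla S_2(v')|\le C|v'|$, differentiating the kernel shows that the Hessian of $S$ is bounded away from the point $0$. Also $|\nabla S(v)|\le C|v|$, so $\nabla S$ is globally Lipschitz.

The vector $\nabla S(v)$ lies within $C\varepsilon|v|$ of an average of $\nabla S_2$ over points within $\varepsilon|v|$ of $v$. Jensen's inequality gives $H_0(v,\nabla S)\le-c|v|^2$, uniformly for small $\varepsilon$. By (10), $H_1(v,\nabla S)<0$ for nonzero $v$ outside an annulus that does not depend on $\varepsilon$. On that annulus, Jensen's inequality and uniform continuity give the same conclusion for small $\varepsilon$. Convexity of $e^{H_1}$ in $\kappa$ extends the inequality to $[0,\kappa_-]$.

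**Step 4: growth.** We have $\nabla S\cdot Av\le-c|v|^2$. Integrating along $\dot v=Av$ gives $S\ge c|v|^2$.

By (11), $v^\top Dv$ is a strict Lyapunov function for $\tilde A=-(A+2D)$, so $\tilde A$ is Hurwitz. The function $\tilde S=v^\top Dv-S$ satisfies

$$
\nabla\tilde S\cdot\tilde Av=H_0(v,\nabla S)-\tfrac12|2Dv-\nabla S|^2\le-c|v|^2 .
$$

Integrating along $\dot v=\tilde Av$ gives $\tilde S\ge c|v|^2$. ∎

Put $U(x)=\exp(S(\sqrt h\,x)/h)$. By the lemma,

$$
e^{c|x|^2}\le U(x)\le e^{x^\top Dx-c|x|^2}. \tag{13}
$$

For a function $P$ whose values are symmetric operators on $\mathbb S$, write $\mathcal TP(x)=\mathbb E_x[M^\top P(x')M]$.

**Lemma A.2 (Drift at large states).** *There is $P_\infty$ with $UI\preceq P_\infty\preceq CUI$ and*

$$
\mathcal TP_\infty\preceq(1-h)P_\infty+C_0hI,
$$

*where $C_0$ does not depend on $h$.*

*Proof.* Let $\rho(v)=e^{H_0(v,\nabla S(v))}\le e^{-c|v|^2}$ and $\mu(v)=Av+\nabla S(v)$, so that $|\mu|\le C|v|$. Let $Z\sim\mathcal N(0,I_d)$.

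Since $\nabla S$ is Lipschitz, $U(x')\le U(x)\exp(\nabla S(v)\cdot W+Ch|W|^2)$. By (7), the density of $W$ is at most $e^{Ch(1+|v|^2+|W|^2)}$ times that of $\mathcal N(Av,I_d)$. Completing the square gives, for nonnegative or positive semidefinite $f$,

$$
\mathbb E_x[U(x')f(W)]\preceq U(x)\rho(v)\,\mathbb E\big[e^{Ch(1+|v|^2+|Z|^2)}f(\mu+Z)\big]. \tag{14}
$$

In the remaining expectations, $M$ and $M^0$ are evaluated at $W=\mu+Z$. With $r_h=(|v|^2+h)^{1/2}$, (8) gives

$$
\|M\|^2\le1+C(r_h^3+r_h^8)(1+|Z|^4), \tag{15}
$$

and the same bound holds for $M^0$ with $h=0$.

Consider $K(v)=\rho\,\mathbb E[(M^0)^\top M^0]-I$. By (15), it is negative definite for nonzero $v$ outside some annulus. On the annulus, its quadratic form at $\hat v\hat v^\top$ equals $e^{H_1(v,\nabla S)}-1\le-c$, and $1-\rho\ge c$. Hence $K-n(1-\rho)\Pi_v\prec0$ there, for a large constant $n$.

Take a smooth $\chi\ge0$ that equals $1$ on the annulus and has compact support away from $0$. Put $N(v)=I+n\chi(v)\Pi_v$. By (9),

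$$
\rho\,\mathbb E[(M^0)^\top NM^0]-N=K-n\chi(1-\rho)\Pi_v\prec0\qquad(v\ne0). \tag{16}
$$

Define $P_\infty(x)=U(x)N(\sqrt h\,x)$. Since $N$ is Lipschitz and $N\succeq I$, we have $N(v')\preceq(1+Ch|W|)N(v)$. So (14) yields

$$
\mathcal TP_\infty(x)\preceq U(x)\rho(v)\,\mathbb E\big[e^{Ch(1+|v|^2+|Z|^2)}M^\top N(v)M\big].
$$

Outside a sufficiently wide annulus, $N=I$, and (15) bounds the right side by $e^{Ch-c|v|^2}P_\infty(x)$. On that annulus, (16) and uniform convergence as $h\to0$ bound it by $e^{-c}P_\infty(x)$. Thus

$$
\mathcal TP_\infty(x)\preceq\exp\big(Ch-c\min\{h|x|^2,1\}\big)P_\infty(x).
$$

For $x$ outside a fixed ball, the factor is at most $1-h$. Inside the ball, it is at most $1+Ch$ and $P_\infty\preceq CI$. ∎

*Proof of Theorem 4.1(i).* Let

$$
R(x)=-\int_0^\infty\big(\mathbb E_xF(x(\tau))-\bar F\big)\,d\tau .
$$

This is a polynomial with $\mathcal LR=F-\bar F$. As $\alpha\le\kappa_-h$, the one-step expansions give $\mathcal TR=R+h\mathcal LR+O(h^2)$. Set $\eta=c_0/C_0$ and

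$$
P=I+\alpha(R+\eta P_\infty).
$$

By (13), every polynomial is bounded by a multiple of $U$, and $R+\eta P_\infty\succeq-CI$. Hence $\frac12I\preceq P\preceq CUI$ and $\|P-I\|\le C\alpha U$. By (12) and Lemma A.2,

$$
\mathcal TP-P\preceq\alpha h\big(-\bar F+O(h)+\eta C_0I-\eta P_\infty\big)\preceq-\tfrac\eta2\alpha h\,UI .
$$

It remains to bound the additive noise. We have $|\Delta|\le C\sqrt h(1+|x|)^2(1+|W|)^2$, and (14) gives $\mathbb E_x[U(x')(1+|W|)^4]\le CU(x)$. Splitting $P=I+(P-I)$ and using (12), we obtain

$$
\mathbb E_x[M^\top P(x')\xi]=O(h^2+\alpha\sqrt h)\,U(x),\qquad \mathbb E_x\langle\xi,P(x')\xi\rangle=O(h)\,U(x).
$$

Let $e'=Me+\alpha\xi$. Young's inequality and $\alpha^2/h\le\kappa_-\alpha$ now give

$$
\mathbb E_x\langle e',P(x')e'\rangle\le(1-c\alpha h)\langle e,P(x)e\rangle+O\big(\alpha h(\alpha+h^2)\big)U(x).
$$

Each $x_k$ is a centered Gaussian with covariance at most $\Sigma=(2D)^{-1}$. By (13), the expectation of $U(x_k)$ times a fixed polynomial is bounded uniformly in $k$ and $h$. Taking expectations and iterating proves (4). ∎

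### A.4 Proof of Theorem 4.1(ii)

Here $\alpha\ge\kappa_+h$. The first lemma rules out cancellation, both against the additive noise and between successive parts of a product.

**Lemma A.3 (No cancellation).** *Let $X:\mathbb S\to\mathbb S$ be linear, and let $Y$ be a linear map from $\mathbb S$ to $\mathbb S$ or $\mathbb R$. If both depend only on the states other than $x_j$, then*

$$
\mathbb E\big[\|YM_jM_{j-1}X\|^2\,\big|\,(x_k)_{k\ne j}\big]\ge ch^{10}\|Y\|^2\|X\|^2. \tag{17}
$$

*Moreover, $\mathrm{MSE}_t\ge ch^{20}\,\mathbb E\|\Gamma_{2,t-2}\|^2$ for $t\ge4$.*

*Proof.* Given the other states, $z=x_j$ is Gaussian with covariance at least $chI_d$. A polynomial in $z$ of degree $n\in\{4,6\}$ therefore has conditional variance at least $ch^n$ times the squared norm of its top-degree part. To see this, standardize $z$ and keep only the degree-$n$ term of the Hermite expansion.

For unit $e,f\in\mathbb S$, the top-degree part of $\langle f,M_jM_{j-1}e\rangle$ is

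$$
-\alpha^2\gamma^h\,(z^\top fz)\,(z^\top\phi(x_{j-1})z)\,(z^\top ez).
$$

A product of nonzero polynomials is nonzero. By compactness and $|\phi|\ge1/\beta$, this polynomial has norm at least $c\alpha^2$. The conditional variance is thus at least $c\alpha^4h^6\ge ch^{10}$. Taking $e$ to be a top left singular vector of $X$, and $f$ a top right singular vector of $Y$, gives (17).

Now consider $\langle f,\theta_2\rangle$ as a polynomial in $z=x_1$. If $\theta_0\ne0$, its top-degree part is the one above with $e=\theta_0$. If $\theta_0=0$, it is $-\alpha h(z^\top fz)(z^\top Qz)$. In either case the conditional variance is at least $ch^{10}|f|^2$.

Finally, $\operatorname{tr}e_t$ equals $\langle\Gamma_{2,t}^\top I_d,\theta_2\rangle$ plus terms that do not involve $x_1$. Hence $\mathrm{MSE}_t\ge ch^{10}\,\mathbb E\|\operatorname{tr}\circ\,\Gamma_{2,t}\|^2$. Apply (17) with $j=t-1$ and $Y=\operatorname{tr}$. ∎

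**Lemma A.4 (Moving the state).** *Fix $r_0\ge1$. Suppose $|v_k|\le r_0$ and $|v^*-v_k|\le r_0h$. Given $x_k$, with probability at least $c$,*

$$
|v_{k+1}-v^*|\le h\qquad\text{and}\qquad|\det M_k|\ge c\max\{1,\kappa|v_k|^3\}.
$$

*The constant $c$ does not depend on $\kappa$.*

*Proof.* The first condition places $W$ in a unit ball whose center has norm at most $r_0$. By (7), its density is bounded below there.

By (8), $\det M=1+\kappa\langle\Phi,\Delta\rangle$ is a quadratic polynomial in $W$, with nonconstant part

$$
\kappa\gamma^h\big(2W^\top\Phi v+hW^\top\Phi W\big).
$$

Put $a=\kappa|\Phi|(|v|+h)\ge\kappa|v|^3$. The nonconstant part has coefficient norm at least $ca$, and the constant term is within $Ca$ of $1$. So the whole polynomial has coefficient norm at least $c\max\{1,a\}$.

A quadratic polynomial of unit coefficient norm has maximum modulus at least $c$, and gradient at most $C$, on any such ball. Its modulus therefore exceeds $c/2$ on a subset whose volume is bounded below. ∎

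Fix $v^\circ\in\mathbb R^d$ and $k\ge1/h$, and use the targets $v_j^*=(j/k)v^\circ$. The event $|v_2-v_2^*|\le h$ has probability at least $c$. With $p=\dim\mathbb S$, repeated use of the lemma gives

$$
\mathbb E\big[|\det\Gamma_{2,k}|^{2/p};\ |v_k-v^\circ|\le h\big]\ge e^{-Ck}. \tag{18}
$$

We will combine this with $\|\Gamma\|\ge|\det\Gamma|^{1/p}$.

**Lemma A.5 (Growth along a segment).** *Fix $\kappa_0>0$, $v^\circ\ne0$, $y\in\mathbb R^d$ and $\varepsilon>0$. Assume that $d\ge2$ or $G_{\kappa_0}(v^\circ,y)>0$. There are $n\in\mathbb N$ and $\delta>0$ with the following property. Suppose that $h\le\delta$, that $|\kappa-\kappa_0|\le\delta$, and that $j$ is a multiple of $n$. If the segment from $v_k$ to $v_k+jhy$ lies within $\delta$ of $v^\circ$, then*

$$
\mathbb E\big[\|\Gamma_{k,k+j}\|^2;\ |v_{k+j}-v_k-jhy|\le h\sqrt n\ \big|\ x_k\big]\ge e^{j(L_{\kappa_0}(v^\circ,y)-\varepsilon)} .
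$$

*Proof.* **Step 1: tilting.** We first freeze $v=v^\circ$, $\kappa=\kappa_0$ and $h=0$, so that the increments are independent with law $\mathcal N(Av^\circ,I_d)$. Let $q_i$ attain the minimum defining $L_i=L_i(v^\circ,y)$. Let $\nu_i$ have density $m^{2i}e^{q_i\cdot(W-y)-L_i}$ with respect to this law. Both $\nu_i$ are probability measures with mean $y$, and

$$
\ln\frac{d\nu_1}{d\nu_0}=\ln m^2+(q_1-q_0)\cdot(W-y)-G,\qquad G=G_{\kappa_0}(v^\circ,y).
$$

The measures differ, so both relative entropies are positive. This gives

$$
\mathbb E_{\nu_0}\ln m^2<G<\mathbb E_{\nu_1}\ln m^2 .
$$

Choose $i=1$ if $G>0$, and $i=0$ otherwise. Then $L_i=L_{\kappa_0}(v^\circ,y)$.

For a block $W_1,\dots,W_n$, let $\varpi$ be the product of the corresponding values of $m$. For $|z|\le\sqrt n$, let $\mathcal B_z$ be the event that

$$
\Big|z+\sum_l(W_l-y)\Big|\le\sqrt n,\qquad \max_l|W_l|\le n,\qquad \begin{cases}|\varpi|\ge4&\text{if }i=1,\\|\varpi|\le1/4&\text{if }i=0.\end{cases}
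$$

By the central limit theorem and the law of large numbers, $\nu_i^{\otimes n}(\mathcal B_z)\ge p_0>0$ for all large $n$. The bound is uniform in $z$, because every unit ball with center of norm at most $1$ contains one of finitely many fixed balls of radius $1/2$. Undoing the tilt and fixing $n$ large enough, we get

$$
\mathbb E[\varpi^{2i};\mathcal B_z]\ge p_0e^{nL_i-2|q_i|\sqrt n}\ge8e^{n(L_i-\varepsilon)}. \tag{19}
$$

**Step 2: invariant cones.** Split $e=(e_\parallel,e_\perp)$ along $\hat v^\circ(\hat v^\circ)^\top$ and its complement. By (9), the frozen block product acts by

$$
e_\parallel\mapsto\varpi e_\parallel+\langle g,e_\perp\rangle,\qquad e_\perp\mapsto e_\perp,
$$

where $|g|\le C_1$ on $\mathcal B_z$, for some $C_1\ge1$ independent of $z$.

- If $i=1$, use the cone $C_1|e_\perp|\le|e_\parallel|$, and call $|e_\parallel|$ the size of $e$. A vector of size $1$ in the cone is mapped to one with $|e_\parallel|\ge\frac34|\varpi|\ge3$ and $C_1|e_\perp|\le1$.
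- If $i=0$, use the cone $|e_\parallel|\le4C_1|e_\perp|$, and call $|e_\perp|$ the size. A vector of size $1$ in the cone is mapped to one with $|e_\parallel|\le2C_1$ and $|e_\perp|=1$.

In both cases the image lies inside the cone with a uniform margin. The cone contains a unit vector of size $1$; for $i=0$, this uses $d\ge2$.

**Step 3: unfreezing.** Suppose a block starts at displacement $hz$ from its scheduled position on the segment, with $|z|\le\sqrt n$. On $\mathcal B_z$, the next block starts in the same way, and all states in the block are within $C\delta$ of $v^\circ$.

By (7) and (8), the true block product and the true joint density of the increments converge to their frozen versions as $\delta\to0$, uniformly on $\{\max_l|W_l|\le n\}$. So for small $\delta$, on $\mathcal B_z$, the true density is at least half the frozen one. The true product also preserves the cone and multiplies size by at least $|\varpi|^i/2$.

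By (19), each block multiplies the expected squared size, restricted to these events, by at least $e^{n(L_i-\varepsilon)}$. Iterating proves the lemma. ∎

*Proof of Theorem 4.1(ii).* By Lemma A.3, it suffices to show

$$
\mathbb E\|\Gamma_{2,t-2}\|^2\ge e^{ct-C/h}\qquad(t\ge2/h). \tag{20}
$$

**Large $\kappa$.** Apply (18) with $|v^\circ|=1$ and $k=\lceil1/h\rceil$. Then use Lemma A.4 to keep the state within $h$ of $v^\circ$. Each further step multiplies the lower bound by at least $c\kappa^{2/p}$. This exceeds $2$ for all $\kappa\ge\kappa_1$, for some constant $\kappa_1$, and (20) follows in that range.

**Bounded $\kappa$.** By compactness of $[\kappa_+,\kappa_1]$, it remains to prove (20) for $\kappa$ near a fixed $\kappa_0>\kappa_c$.

By (3), some loop has $J:=J_{\kappa_0}(\omega)>0$. If $d\ge2$, continuity of $L_{\kappa_0}$ lets us take it piecewise linear. A small change of its vertices then makes it avoid $0$. If $d=1$, take the constant loop from Appendix A.2, on which $G_{\kappa_0}>0$. In either case, Lemma A.5 applies at every point of the loop.

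Let $T$ be the duration of the loop and put $\varepsilon=J/(4T)$. By compactness, we can cut the loop into finitely many linear pieces with two properties. Each piece lies within $\delta/2$ of a point $v^\circ$, where $\delta$ is given by Lemma A.5 for $v^\circ$ and the velocity $y$ of the piece. Along each piece, $L_{\kappa_0}(\cdot,y)\le L_{\kappa_0}(v^\circ,y)+\varepsilon$.

We follow a piece of duration $\tau$ in two stages, starting within $Ch$ of its initial point.

1. Two *connecting steps* bring the state within $h$ of that point. By (7), this has probability at least $c$.
2. We apply Lemma A.5 for $n\lfloor\tau/(nh)\rfloor$ steps. The state ends within $Ch$ of the initial point of the next piece.

One lap takes a deterministic number $N_h\le C/h$ of steps. Write $t-2=k+jN_h$, with $j\ge0$ and $1/h\le k<1/h+N_h$. We use the first $k$ steps to reach the loop, as in (18), and then make $j$ laps.

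Apply (17) at the middle state of each connecting pair, from the last pair to the first. This bounds $\mathbb E\|\Gamma_{2,t-2}\|^2$ below by the expected product of the squared norms of the remaining factors, at a cost of $ch^{10}$ per pair. Now restrict this expectation to the events described above, and use the Markov property. We obtain

$$
\mathbb E\|\Gamma_{2,t-2}\|^2\ge e^{-Ck}\Big(h^Ce^{(J-2\varepsilon T)/h}\Big)^j\ge e^{-Ck}e^{jJ/(4h)} .
$$

Since $k\le C/h$ and $j/h\ge c(t-2-k)$, this proves (20). ∎

### A.5 Proofs of Corollary 4.3 and Proposition 4.4

*Proof of Corollary 4.3.* If $Bh^2\to\infty$, take $\alpha=\kappa_-h$ in (4).

Suppose instead that $Bh^2\to0$. Since $Bh\to\infty$, (5) shows that $\mathrm{MSE}_B\to\infty$ uniformly over $\alpha\ge\kappa_+h$.

For $\alpha\le\kappa_+h$, let $\tau$ be the first $k$ with $|\theta_k-\theta_0|>1$. Before $\tau$, an increment of (2) has conditional mean $O(\alpha h)$ and conditional second moment $O(\alpha^2h)$. All moments of $x_k$ are uniformly bounded. Splitting the stopped sum into its drift and martingale parts gives

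$$
\mathbb E|\theta_{B\wedge\tau}-\theta_0|\le C\big(\alpha hB+\alpha\sqrt{hB}\big)\le C\big(Bh^2+\sqrt{Bh^3}\big)\to0 .
$$

Hence $\mathbb P(\tau\le B)\to0$, and $\theta_B\to\theta_0$ in probability, uniformly over these $\alpha$. Therefore $\liminf\inf_\alpha\mathrm{MSE}_B\ge\mathrm{MSE}_0$. The choice $\alpha=0$ gives the reverse inequality. ∎

*Proof of Proposition 4.4.* Each transition is now independent of $e_k$. Averaging (12) over $\pi$ gives

$$
\mathbb E\big[|e_{k+1}|^2\mid e_k\big]\le\big(1-c_0\alpha h+C\alpha h(h+\alpha)\big)|e_k|^2+C\alpha h(h+\alpha)|e_k|+C\alpha^2h .
$$

For small $\alpha$ and $h$, Young's inequality bounds the right side by $(1-c\alpha h)|e_k|^2+C\alpha h(\alpha+h^2)$. Iterating gives (4). ∎
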